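# Convergence without averaging for nonexpansive semigroups with a fixed point in real ℓ^p spaces, p ≠ 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative methods for nonexpansive semigroups commonly average over time, because orbits in a Hilbert space may rotate forever. We prove that on the real space $\ell^p$, $1\le p<\infty$, $p\neq2$, every orbit of a strongly continuous nonexpansive semigroup with a fixed point converges coordinatewise to a fixed point. For $p>1$ this is weak convergence. No linearity, compactness or asymptotic regularity is assumed. For $p>1$, the result holds on all closed convex subsets exactly when $p$ is not an even integer. For $1<p<\infty$, $p\ne2$, we deduce that a viscosity method in $\ell^p$ with a strongly nonexpansive inner step converges strongly on consistent problems, under the usual conditions on the weights, when its integral is replaced by one evaluation of the semigroup at arbitrary times bounded away from zero. For the same exponents, orbits also converge weakly in every real $L^p$ space, provided the generator has a zero and is Lipschitz on bounded sets.

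**MSC:** 47H20; 47H09; 47J25; 46B04

**Keywords:** nonexpansive semigroup; weak convergence; nonlinear ergodic theorem; viscosity method; accretive operator

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. By a nonexpansive semigroup on $C$ we mean a family $\mathscr T=\{T(s):s\ge0\}$ of self-mappings of $C$ such that

(1) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(2) $\|T(s)x-T(s)y\|\le\|x-y\|$;

(3) every orbit $s\mapsto T(s)x$ is norm continuous.

We write $\operatorname{Fix}(\mathscr T)$ for its set of common fixed points.

Rotations of the plane show that orbits need not converge when $\operatorname{Fix}(\mathscr T)\ne\emptyset$. Their time averages do converge weakly in Hilbert spaces [1], and this ergodic theory extends to uniformly convex spaces with a Fréchet differentiable norm [2]. In 1997, Shimizu and Takahashi [3] built the averages into a strongly convergent algorithm. In 2015, Wen and Chen [4] combined them with the mapping

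$$U=J_\lambda^{B_1}\bigl[I+\epsilon A^*(J_\lambda^{B_2}-I)A\bigr].\tag{1.1}$$

Here $A:H_1\to H_2$ is a bounded linear operator between Hilbert spaces, $0<\epsilon<\|A\|^{-2}$, and the $J_\lambda^{B_i}$ are resolvents of maximal monotone operators.

**Theorem WC** *Let $\mathscr T$ be a nonexpansive semigroup on $H_1$, and suppose that $\Omega=\{x\in\operatorname{Fix}(\mathscr T):0\in B_1x,\ 0\in B_2Ax\}$ is nonempty. Let $f$ be a $\rho$-contraction, let $B$ be bounded and self-adjoint with $B\ge\bar\gamma I$, and let $0<\gamma<\bar\gamma/\rho$. Suppose that $\alpha_n\in(0,1)$ satisfy*

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty,\tag{1.2}$$

*and that $s_n\to\infty$ with $|s_n-s_{n-1}|=o(\alpha_ns_n)$. Then*

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)\frac1{s_n}\int_0^{s_n}T(s)Ux_n\,ds\tag{1.3}$$

*converges strongly to the solution of the variational inequality for $B-\gamma f$ on $\Omega$.*

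The average in (1.3) cannot be replaced by $T(s_n)Ux_n$, as rotations with $s_n=2\pi n$ show. Methods without integrals choose the times specially [5] or assume that the semigroup is uniformly asymptotically regular [6]. The classical convergence theorems for orbits likewise assume some form of asymptotic regularity [2, 7]. This raises a more basic question: in which spaces do the orbits converge without any such assumption?

The closest earlier answers are finite-dimensional or linear. In finite dimensions, bounded orbits of a nonexpansive mapping of the space approach periodic orbits for the $\ell^1$ norm [8], and for strictly convex norms with no contractively complemented Euclidean plane [9]. These results give the finite-dimensional case of our convergence theorem on the whole space; see also [10]. In infinite dimensions, Lévy's theorem gives convergence of the transition probabilities of a continuous-time Markov chain [11], and Davies [12] excluded nonzero imaginary eigenvalues for positive contraction semigroups on $\ell^p$. Glück [13] proved that eventually norm continuous linear contraction semigroups on real $L^p$ converge strongly when $1<p<\infty$ and $p\ne2$.

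In this paper we answer the question for all nonlinear semigroups on the classical sequence spaces. *Among the real spaces $c_0$ and $\ell^p$, $1\le p<\infty$, those on which every nonexpansive semigroup with a fixed point has coordinatewise convergent orbits are exactly the spaces $\ell^p$ with $p\ne2$.* The orbits need not be relatively compact or asymptotically regular, so the classical arguments do not apply directly. Our proof shows that the joint distribution of the coordinates of an orbit becomes stationary in time. A coordinate that kept moving would then give a finite measure infinitely many disjoint pieces of mass bounded away from zero.

The theorem has a uniform form, which removes the integral from (1.3) in $\ell^p$, $1<p<\infty$, $p\neq 2$, for strongly nonexpansive $U$. We also prove a nonlinear counterpart of Glück's theorem for generators that are Lipschitz on bounded sets.

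## 2 Preliminaries

All spaces are real. On $\ell^p$ put

$$d(x,y)=\sum_{i\ge1}2^{-i}|x_i-y_i|\le\|x-y\|.$$

On bounded sets, $d$ metrizes coordinatewise convergence. This is weak convergence if $p>1$ and weak* convergence if $p=1$.

For $1<p<\infty$ let $p'=p/(p-1)$. The duality mapping $J_px=|x|^{p-1}\operatorname{sgn}x$ from $L^p$ to $L^{p'}$ is the Fréchet derivative of $\|x\|^p/p$. A mapping $F$ is accretive if $\langle Fx-Fy,J_p(x-y)\rangle\ge0$ for all $x,y$. An ultraproduct of $L^p$ spaces is an $L^p$ space whose dual is the ultraproduct of the duals [14], and $J_p$ acts termwise on it.

A nonexpansive mapping $U$ is strongly nonexpansive if $(x_n-Ux_n)-(y_n-Uy_n)\to0$ whenever $x_n-y_n$ is bounded and $\|x_n-y_n\|-\|Ux_n-Uy_n\|\to0$. In a uniformly convex space, this class contains the averaged mappings and the resolvents of $m$-accretive operators. It is closed under composition, and the fixed points of a composition are the common fixed points when these exist [15].

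We call a nonempty closed convex set $C\subset\ell^p$ *admissible* in each of the following cases:

(H1) $1<p<\infty$ and $p$ is not an even integer;

(H2) $p\in\{4,6,8,\dots\}$ and the linear span of $C-C$ is $\ell^p$;

(H3) $p=1$, $C$ is weak* closed, and $C$ contains the coordinatewise median of any three of its points.

Admissibility is preserved by translations. The whole space and its positive cone are admissible for every $p\in[1,\infty)\setminus\{2\}$.

**Lemma 2.1** [16] *If a bounded sequence $y_n$ in $\ell^p$, $1\le p<\infty$, converges coordinatewise to $v$, then*

$$\|y_n-y\|^p-\|y_n-v\|^p\to\|v-y\|^p,\qquad y\in\ell^p.$$

Suppose in addition that $S$ is nonexpansive on a set containing $v$ and all $y_n$, and that $y_n-Sy_n\to0$. Taking $y=Sv$ gives $Sv=v$. We refer to this as demiclosedness.

**Lemma 2.2** [17, 18] *If $r>1$ is not an even integer, a finite even measure $\mu$ on the unit sphere of $\mathbb R^k$ is determined by the function $c\mapsto\int|c\cdot\theta|^r\,d\mu(\theta)$ on $\mathbb R^k$.*

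**Lemma 2.3** *Let $X$ be an $L^p$ space, $1<p<\infty$, and let $S:X\to X$ be nonexpansive with a fixed point.*

(i) [2] *If $S^{n+1}x-S^nx\to0$, then $S^nx$ converges weakly to a fixed point.*

(ii) [19] *There is a nonexpansive retraction $P$ onto $\operatorname{Fix}(S)$ with $\langle x-Px,J_p(w-Px)\rangle\le0$ for all $x\in X$ and $w\in\operatorname{Fix}(S)$.*

**Lemma 2.4** [13] *If $G$ is a bounded linear accretive operator on an $L^p$ space, $1<p<\infty$, $p\ne2$, then $e^{-tG}$ converges strongly as $t\to\infty$.*

The next lemma is the exact case of an inequality of Bruck [20].

**Lemma 2.5** *Let $S$ be nonexpansive on a convex subset of a strictly convex space. If $S$ preserves the distances between $x_0,\dots,x_k$, then it is affine on their convex hull.*

*Proof* For $k=1$ this follows from strict convexity. Hence, in general, $S$ maps $(1-\theta)x_0+\theta x_j$ to $(1-\theta)Sx_0+\theta Sx_j$ for $\theta\in[0,1]$ and $1\le j\le k$. It therefore preserves the distances between these $k$ points, and induction applies. □

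For $x\in\ell^1$ let

$$E(x)=\{(i,c)\in\mathbb N\times\mathbb R: c\text{ lies strictly between }0\text{ and }x_i\}.$$

With $|\cdot|$ denoting the product of counting and Lebesgue measure, $\|x-y\|=|E(x)\triangle E(y)|$.

For an admissible set we define a countable family of *test functions*:

$$N(x_1,\dots,x_k)=\begin{cases}\bigl\|\sum_jc_jx_j\bigr\|_p&\text{under (H1)},\\[2pt] -\bigl\|\sum_jc_jJ_px_j\bigr\|_{p'}&\text{under (H2)},\\[2pt] -|E(x_1)\cap\dots\cap E(x_k)|&\text{under (H3)}.\end{cases}$$

Here $k\ge1$, the $x_j$ are vectors, and $c_j\in\mathbb Q$.

**Lemma 2.6** *Let $C\ni0$ be admissible, and let $S_n:C\to C$ be nonexpansive with $S_n0=0$. Let $x_{n,1},\dots,x_{n,k}$ be bounded sequences in $C$, put $x_{n,0}=0$, and suppose that*

$$\|x_{n,j}-x_{n,l}\|-\|S_nx_{n,j}-S_nx_{n,l}\|\to0,\qquad0\le j,l\le k.$$

*Then every test function of $k$ vectors satisfies*

$$\limsup_n\bigl[N(S_nx_{n,1},\dots,S_nx_{n,k})-N(x_{n,1},\dots,x_{n,k})\bigr]\le0.$$

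*Proof* For $p>1$, it suffices to prove the inequality along each free ultrafilter. In the corresponding ultrapower, the bounded sequences in $C$ form a convex set $\tilde C$. The $S_n$ induce a nonexpansive mapping $S$ of $\tilde C$ that fixes $0$ and preserves the distances between $0$ and the points $x_j=(x_{n,j})_n$. By Lemma 2.5, $S$ is affine on their convex hull $\Delta$.

*Case* (H1). A small positive multiple of $\sum c_jx_j$ is the difference of two points of $\Delta$, obtained from the positive and negative coefficients. Applying $S$ to these points gives $\|\sum c_jSx_j\|\le\|\sum c_jx_j\|$.

*Case* (H2). Let $C_m=\{x\in C:\|x\|\le m\}$. The closed symmetric convex sets $m(C_m-C_m)$ cover $\ell^p$. By Baire's theorem one of them contains a ball about $0$, and so $\tilde C-\tilde C$ contains such a ball.

Put $a=1/(k+1)$ and $b=a\sum x_j$. Then $b\pm ax_j\in\Delta$ and $S(b\pm ax_j)=Sb\pm aSx_j$. For $e\in\tilde C$ and $0<\delta<1$ define

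$$D_\delta(e)=\delta^{-1}\bigl[S(b+\delta(e-b))-Sb\bigr].$$

Nonexpansiveness gives $\|D_\delta(e)\|\le\|e-b\|$ and

$$\|aSx_j\pm\delta D_\delta(e)\|^p\le\|ax_j\pm\delta(e-b)\|^p.$$

Since $\|Sx_j\|=\|x_j\|$, expansion to first order with both signs yields

$$\langle D_\delta(e),J_pSx_j\rangle\to\langle e-b,J_px_j\rangle\qquad(\delta\downarrow0).$$

Also $\|D_\delta(e)-D_\delta(e')\|\le\|e-e'\|$. Therefore

$$\Bigl\langle e-e',\sum c_jJ_px_j\Bigr\rangle\le\|e-e'\|\,\Bigl\|\sum c_jJ_pSx_j\Bigr\|,\qquad e,e'\in\tilde C.$$

As $\tilde C-\tilde C$ contains a ball, $\|\sum c_jJ_px_j\|\le\|\sum c_jJ_pSx_j\|$.

*Case* (H3). Omit the index $n$ and put $\varepsilon_j=\|x_j\|-\|Sx_j\|$. Repeatedly taking medians with $0$ gives $w\in C$ with $E(w)=\bigcap_jE(x_j)$. Then $\|x_j-w\|=\|x_j\|-\|w\|$. It follows that $\|Sw\|\ge\|w\|-\varepsilon_1$ and

$$2|E(Sw)\setminus E(Sx_j)|=\|Sw\|+\|Sw-Sx_j\|-\|Sx_j\|\le\varepsilon_j.$$

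Hence $|\bigcap_jE(Sx_j)|\ge\|w\|-\varepsilon_1-\frac12\sum_j\varepsilon_j$, which proves the claim. □

In the next lemma, intervals are intervals of $\mathbb Q$. The use of Lemma 2.2 to recognize atoms comes from the isometric theory of subspaces of $L^p$; see [18, 21].

**Lemma 2.7** *Let $p\in[1,\infty)\setminus\{2\}$. Let $u_n:\mathbb Q\to\ell^p$ be uniformly bounded, with $u_n(s)\to v(s)$ coordinatewise for each $s$. Suppose that, for every test function $N$ and all $s_j\in\mathbb Q$,*

$$\lim_nN\bigl(u_n(s_1+t),\dots,u_n(s_k+t)\bigr)\tag{2.1}$$

*exists and is independent of $t\in\mathbb Q$. If a coordinate satisfies $v_i\ge\delta>0$ on a nonempty open interval $I$, then $v_i\ge\delta$ on $\mathbb Q$. The same holds for $-v_i$.*

*Proof* The last statement follows on replacing $u_n$ by $-u_n$.

*The case $p>1$.* Put $(w_n,r)=(u_n,p)$ if $p$ is not even, and $(w_n,r)=(J_pu_n,p')$ if it is. In both cases $r$ is not an even integer. Choose $R$ with $\|w_n(s)\|_r\le R$. The function $g(s)=\lim_nw_n(s)_i$ is bounded, and $g\ge\delta_1$ on $I$ for some $\delta_1>0$. We show that $g$ is constant.

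Suppose that $t_1,\dots,t_m\in I$ give distinct translates $g(\cdot+t_l)$. These have the same supremum norm and are positive at $0$, so no two are proportional. Choose $s_1=0,s_2,\dots,s_k$ so that no two of the vectors $\xi_l=(g(s_j+t_l))_{j\le k}$ are proportional.

For $\xi\in\mathbb R^k\setminus\{0\}$, let $\nu_\xi$ place mass $|\xi|^r/2$ at each of $\pm\xi/|\xi|$, and put $\nu_0=0$. Define

$$\mu_{n,l}=\sum_{h\in\mathbb N}\nu_{(w_n(s_j+t_l)_h)_{j\le k}}.$$

These measures have bounded masses, and

$$\int|c\cdot\theta|^r\,d\mu_{n,l}=\Bigl\|\sum_jc_jw_n(s_j+t_l)\Bigr\|_r^r.$$

By (2.1), the limit of the right side is independent of $l$ for rational $c$, and hence for real $c$. By compactness and Lemma 2.2, $\mu_{n,l}$ converges weak* to a measure $\mu$ independent of $l$. The summand $h=i$ shows that $\mu\ge\nu_{\xi_l}$ for each $l$. These $m$ measures have disjoint supports, so

$$R^r\ge\int|\theta_1|^r\,d\mu\ge\sum_{l=1}^m|g(t_l)|^r\ge m\delta_1^r.$$

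Thus $I$ meets only finitely many cosets of the group $\Gamma\subset\mathbb Q$ of periods of $g$. Two distinct points of $I$ then differ by a period, so every coset meets $I$. Hence $\Gamma$ has finite index. Since $\mathbb Q$ is divisible, $\Gamma=\mathbb Q$.

*The case $p=1$.* Write $g=v_i$. After a translation, $g\ge\delta$ on $[-2h,2h]$ for some $h>0$. Suppose that $g(s_0)<\delta'$ for some $s_0$ and some $\delta'\in(0,\delta)$.

For finite nonempty $P\subset\mathbb Q$ put $\kappa(P)=\lim_n|\bigcap_{s\in P}E(u_n(s))|$. By (2.1), $\kappa$ is translation invariant. Let $\mathcal K=\{0,1\}^{\mathbb Q}$ be the compact metrizable space of subsets of $\mathbb Q$. Let $M_{n,t}$ be the image in $\mathcal K$ of the measure on $E(u_n(t))$ under

$$e\mapsto\{s:e\in E(u_n(s+t))\}.\tag{2.2}$$

Then $M_{n,t}\{Z:Z\supset P\}\to\kappa(P\cup\{0\})$ for every finite $P$. The indicators of these cylinders span a dense subspace of $C(\mathcal K)$. Thus $M_{n,t}$ converges weak* to a finite measure $M$ independent of $t$.

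For rational $a\ge0$,

$$M\{Z:Z\supset[-a,\infty)\}=\inf\{\kappa(P):P\subset[-a,\infty)\},$$

and this does not depend on $a$. Hence $M$-almost every set containing $[0,\infty)$ equals $\mathbb Q$. The same is true for $(-\infty,0]$.

Let $\mathcal L$ be the closure in $\mathcal K$ of the family of level sets $\{g>c\}$, $\delta'<c<\delta$. It is totally ordered by inclusion. Its members contain $[-2h,2h]$ and omit $s_0$. For $t\in[0,h]$ put $\mathcal L_t=\{Z-t:Z\in\mathcal L\}$.

If $c\in(\delta',\delta)\setminus g(\mathbb Q)$, then $(i,c)\in E(u_n(t))$ for large $n$, and its image under (2.2) tends to $\{g>c\}-t$. By Fatou's lemma, $\int\phi\,dM\ge\delta-\delta'$ for every continuous $\phi\ge1_{\mathcal L_t}$. Therefore

$$M(\mathcal L_t)\ge\delta-\delta'.\tag{2.3}$$

Now let $Z\in\mathcal L_t\cap\mathcal L_{t'}$ with $t\ne t'$. Then $[-h,h]\subset Z\ne\mathbb Q$. The sets $Z+t$ and $Z+t'$ are comparable, so $Z+\tau\subset Z$ for some $0<|\tau|\le h$. Consequently $Z$ contains $[0,\infty)$ or $(-\infty,0]$. The infinitely many sets $\mathcal L_t$ thus have pairwise null intersections. This contradicts (2.3), because $M$ is finite. □

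## 3 Main results

**Theorem 3.1** *Let $C\subset\ell^p$ be admissible, for instance $C=\ell^p$ with $1\le p<\infty$, $p\ne2$. Let $\mathscr T$ be a nonexpansive semigroup on $C$ with a fixed point $z$.*

(a) *Let $R,\varepsilon>0$ and $D=\{x\in C:\|x-z\|\le R\}$. There is an integer $K$ such that, for every $x\in D$, the set*

$$\bigl\{t\ge0:d\bigl(T(t)x,\operatorname{Fix}(\mathscr T)\cap D\bigr)\ge\varepsilon\bigr\}\tag{3.1}$$

*can be covered by $K$ intervals of length one.*

(b) *For every $x\in C$, the orbit $T(t)x$ converges coordinatewise to a point of $\operatorname{Fix}(\mathscr T)$ as $t\to\infty$.*

*Proof* We may assume $z=0$. The set $D$ is invariant and $d$-compact. Suppose that (a) fails.

*Step 1: choice of long pieces of orbits.* Enumerate as $Q_1,Q_2,\dots$ the functions

$$\|T(s)x\|,\qquad\|T(s)x-T(s')x\|,\qquad N\bigl(T(s_1)x,\dots,T(s_k)x\bigr)\tag{3.2}$$

of $x\in D$, where the times are nonnegative rationals and $N$ is a test function. Each is bounded on $D$.

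For each $n$, there are sets of the form (3.1) containing arbitrarily many points at mutual distances at least $n$. By the pigeonhole principle, we can find $x\in D$ and three such points $t'<t<t''$ with

$$|Q_m(T(t')x)-Q_m(T(t'')x)|\le1/n,\qquad m\le n.$$

Put $\sigma_n=t'-t\le-n$ and $\tau_n=t''-t\ge n$. Let $u_n(s)=T(t+s)x$ for $s\ge\sigma_n$, and $u_n(s)=0$ otherwise. Then

$$d\bigl(u_n(0),\operatorname{Fix}(\mathscr T)\cap D\bigr)\ge\varepsilon.\tag{3.3}$$

Pass to a subsequence along which, for all $s\in\mathbb Q$ and all $m$, $u_n(s)$ converges coordinatewise to some $v(s)\in D$, and the numbers $Q_m(u_n(s))$, $Q_m(u_n(\sigma_n))$ and $\|u_n(s)-v(s)\|^p$ converge. Call the last limit $\omega(s)$. By construction,

$$\lim_nQ_m(u_n(\sigma_n))=\lim_nQ_m(u_n(\tau_n)).\tag{3.4}$$

*Step 2: stationarity.* Fix $t\in\mathbb Q$. The first two kinds of functions in (3.2) are nonincreasing along orbits. By (3.4), each of them has the same limit at $u_n(\sigma_n)$, $u_n(t)$ and $u_n(\tau_n)$.

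Hence Lemma 2.6 applies to $T(t-\sigma_n)$ at the points $u_n(\sigma_n+s_j)$, and to $T(\tau_n-t)$ at the points $u_n(t+s_j)$. For every $Q_m$ of the third kind it gives

$$\lim_nQ_m(u_n(\sigma_n))\ge\lim_nQ_m(u_n(t))\ge\lim_nQ_m(u_n(\tau_n)).$$

By (3.4), the middle term is independent of $t$. Any finite set of rational times is a translate of a set of nonnegative ones, so the hypothesis of Lemma 2.7 holds.

*Step 3: regularity of $v$.* For rational $s<t$ and large $n$,

$$\|u_n(t)-T(t-s)v(s)\|\le\|u_n(s)-v(s)\|.$$

Lemma 2.1 therefore gives

$$\|v(t)-T(t-s)v(s)\|^p\le\omega(s)-\omega(t).\tag{3.5}$$

It also gives

$$\|v(s)\|^p+\omega(s)=\lim_n\|u_n(s)\|^p,\tag{3.6}$$

and the right side is constant by Step 2. Thus $\omega$ is nonincreasing and $\|v\|$ is nondecreasing.

Call $a\in\mathbb R$ regular if the one-sided limits of $\omega$ at $a$ agree. All but countably many real numbers are regular. Let $a$ be regular and $\eta>0$. By (3.5), there is a rational $s<a$ such that $\|v(t)-T(t-s)v(s)\|\le\eta$ for all rational $t$ near $a$. Since orbits are continuous and $\eta$ is arbitrary, the norm limit

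$$\bar v(a)=\lim_{t\to a,\ t\in\mathbb Q}v(t)$$

exists.

*Step 4: $v$ is a fixed point.* By Lemma 2.7, if $\bar v_i(a)>0$ then $v_i\ge\bar v_i(a)$ on $\mathbb Q$. Likewise, if $\bar v_i(a)<0$ then $v_i\le\bar v_i(a)$ on $\mathbb Q$. Comparing two regular points in both orders shows that $\bar v$ is a constant vector $w$. Moreover,

$$|v_i(s)|\ge|w_i|,\qquad v_i(s)w_i\ge0\qquad(i\in\mathbb N,\ s\in\mathbb Q).\tag{3.7}$$

There are regular points on both sides of each $s$, so monotonicity of $\|v\|$ gives $\|v(s)\|=\|w\|$. Together with (3.7), this forces $v(s)=w$.

By (3.6), $\omega$ is constant. By (3.5) and continuity of orbits, $w\in\operatorname{Fix}(\mathscr T)\cap D$. Since $d(u_n(0),w)\to0$, this contradicts (3.3) and proves (a).

*Step 5: convergence.* Choose $R$ with $x\in D$. By (a), $d(T(t)x,\operatorname{Fix}(\mathscr T)\cap D)\to0$. The set $\operatorname{Fix}(\mathscr T)\cap D$ is $d$-closed by demiclosedness, so it contains every coordinatewise cluster point of the orbit.

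For a fixed point $w$, the limit $\Lambda(w)=\lim_t\|T(t)x-w\|^p$ exists. If $w$ and $w'$ are cluster points, Lemma 2.1 gives both $\Lambda(w')=\Lambda(w)+\|w-w'\|^p$ and $\Lambda(w)=\Lambda(w')+\|w-w'\|^p$. Hence $w=w'$, and (b) follows. □

**Corollary 3.2** (a) *Under the assumptions of Theorem* 3.1, *$\operatorname{Fix}(T(s))=\operatorname{Fix}(\mathscr T)$ for every $s>0$.*

(b) *Let $\mathscr T$ be a semigroup of order preserving mappings of the positive cone of $\ell^1$, with continuous orbits, that conserves $\sum_ix_i$. Then every orbit converges coordinatewise to a fixed point.*

*Proof* A periodic orbit that converges coordinatewise is constant, which gives (a). In (b), $0$ is fixed, and the mappings are nonexpansive by the Crandall–Tartar lemma [22]. □

Part (b) is a nonlinear form of Lévy's theorem. We now remove the integral from (1.3).

**Theorem 3.3** *Let $X=\ell^p$, $1<p<\infty$, $p\ne2$. Let $\mathscr T$ be a nonexpansive semigroup on $X$ and let $U:X\to X$ be strongly nonexpansive, with $\Omega=\operatorname{Fix}(\mathscr T)\cap\operatorname{Fix}(U)\ne\emptyset$. Let $f$ be a $\rho$-contraction, let $B$ be bounded and linear with $\langle Bx,J_px\rangle\ge\bar\gamma\|x\|^p$, and let $0<\gamma<\bar\gamma/\rho$. Suppose that $\alpha_n\in(0,1)$ satisfy* (1.2) *and that $s_*=\inf_ns_n>0$. Then, from every starting point,*

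$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)T(s_n)Ux_n\tag{3.8}$$

*converges strongly to the unique $q\in\Omega$ satisfying*

$$\langle(B-\gamma f)q,J_p(q-w)\rangle\le0,\qquad w\in\Omega.\tag{3.9}$$

*Proof* Fix $\beta\in(\gamma\rho,\bar\gamma)$ and put $\theta=\beta-\gamma\rho$. Since $\|e^{-\alpha B}\|\le e^{-\alpha\bar\gamma}$, we have $\|I-\alpha B\|\le1-\alpha\beta$ for small $\alpha>0$. After discarding finitely many terms, this holds for every $\alpha_n$.

By strict convexity and Corollary 3.2, $\Omega=\operatorname{Fix}(\frac12(U+T(1)))$. Let $P$ be the retraction onto $\Omega$ from Lemma 2.3(ii). For small $\alpha$, the mapping $P(I-\alpha(B-\gamma f))$ is a contraction, and its fixed point $q$ solves (3.9). Strong accretivity of $B-\gamma f$ gives uniqueness.

Put $h=\gamma f(q)-Bq$ and $b(x)=\langle h,J_p(x-q)\rangle$. The function $b$ is $d$-continuous on bounded sets and nonpositive on $\Omega$. From (3.8),

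$$\|x_{n+1}-q-\alpha_nh\|\le(1-\theta\alpha_n)\|x_n-q\|.$$

Hence the sequence lies in a closed ball $D$ with centre $q$ and some radius $R$, and

$$e_n:=\|x_{n+1}-T(s_n)Ux_n\|\to0.$$

The subgradient inequality for $\|\cdot\|^p$ also gives

$$\|x_{n+1}-q\|^p\le(1-\theta\alpha_n)\|x_n-q\|^p+p\alpha_nb(x_{n+1}).\tag{3.10}$$

Fix $\eta>0$. We claim that, for some $M$, every sufficiently late window of $M$ consecutive indices contains at most $\eta M$ indices $k$ with $b(x_k)>\eta$.

By $d$-compactness of $D$ and demiclosedness, there is $\delta>0$ such that, for $x\in D$,

$$\|x-Ux\|\le\delta\ \text{ and }\ d(x,\operatorname{Fix}(\mathscr T)\cap D)\le2\delta\quad\Longrightarrow\quad b(x)\le\eta.\tag{3.11}$$

By Theorem 3.1(a), there is $K\ge1$ such that each set (3.1) with $\varepsilon=\delta$ contains at most $K$ points at mutual distances at least $s_*$. Choose an integer $L\ge2K/\eta$. Call an index $k$ active if $\|x_k-Ux_k\|>\delta/(2L)$.

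For every $k$ we have $\|x_{k+1}-q\|\le\|x_k-q\|+e_k$. By strong nonexpansiveness, a fixed $\kappa>0$ can be subtracted from the right side when $k$ is active. A sufficiently late window of any fixed length therefore has at most $K'=R/\kappa+1$ active indices.

Choose a multiple $M$ of $L$ with $K'L\le\eta M/2$, and divide a late window into blocks of length $L$. In a block that begins at $m$ and has no active index,

$$\|x_k-T(s_m+\dots+s_{k-1})x_m\|\le\sum_{j=m}^{k-1}\bigl(\|x_j-Ux_j\|+e_j\bigr)\le\delta.$$

By (3.11), at most $K$ indices of that block have $b(x_k)>\eta$. The whole window has at most $K'L+KM/L\le\eta M$ such indices, as claimed.

Let $b^*=\sup_D|b|$. By the claim, the mean of $b(x_k)^+$ over each late window is at most $\eta(1+b^*)$. For large $m\le n$ put

$$w_k=\alpha_k\prod_{j=k+1}^n(1-\theta\alpha_j)\qquad(m\le k\le n),$$

and $w_k=0$ otherwise. Then $\sum w_k\le1/\theta$, and the total variation of $(w_k)$ is at most

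$$\varepsilon_m=\sum_{k\ge m}|\alpha_{k+1}-\alpha_k|+3\sup_{k\ge m}\alpha_k.$$

Comparing $w_k$ with its minimum on successive windows gives

$$\sum_kw_kb(x_{k+1})\le\eta(1+b^*)/\theta+Mb^*\varepsilon_m.$$

Now iterate (3.10) from $m$ to $n$. Since $\sum\alpha_n=\infty$,

$$\limsup_n\|x_n-q\|^p\le p\eta(1+b^*)/\theta+pMb^*\varepsilon_m.$$

Let $m\to\infty$ and then $\eta\to0$. □

Without atoms, Theorem 3.1 fails (Example 4.2). Convergence is restored by a regularity assumption on the generator.

**Theorem 3.4** *For each $p\in(1,\infty)\setminus\{2\}$ there is a function $\varphi_p$, tending to zero at infinity, with the following property. Let $X$ be any real $L^p$ space. Let $F:X\to X$ be accretive and Lipschitz on bounded sets, with $Fz=0$, and let $\mathscr T$ be the semigroup of $u'+Fu=0$. If $L>0$ is a Lipschitz constant of $F$ on the ball of radius $2R$ about $z$, then*

$$\|F(T(t)x)\|\le LR\,\varphi_p(Lt),\qquad\|x-z\|\le R.\tag{3.12}$$

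*Moreover, every orbit converges weakly to a zero of $F$.*

*Proof* By translation and scaling, take $z=0$ and $L=R=1$. The unit ball is invariant, the speed $\|F(T(t)x)\|$ is nonincreasing in $t$, and

$$\|T(t)x-x+tFx\|\le t^2/2,\qquad\|x\|\le1.\tag{3.13}$$

Suppose that no $\varphi_p$ exists. Then there are $\varepsilon>0$, such systems $(X_n,F_n,\mathscr T_n)$, and points $\|x_n\|\le1$ with $\|F_n(T_n(t)x_n)\|\ge\varepsilon$ for $t\le n$.

An ultraproduct gives an $L^p$ space, a $1$-Lipschitz accretive mapping $F$ on its ball of radius $2$ with $F0=0$, and a nonexpansive semigroup on its unit ball that fixes $0$ and satisfies (3.13). The orbit of $x=(x_n)_n$ has speed at least $\varepsilon$ at all times.

Take a further ultrapower $X$, keep the notation, and let $V$ be the orbit of $(T(n)x)_n$. Then

$$V'=-F(V),\qquad\|F(V(t))\|\ge\varepsilon.$$

The functions $\|T(t)x\|$ and $\|T(t+s)x-T(t)x\|$ have limits as $t\to\infty$. Hence each $T(t)$ preserves distances on $\{0\}\cup V([0,\infty))$. By Lemma 2.5 and (3.13), $F$ is affine on the convex hull of this set.

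We linearize $F$ by averaging derivatives, a device of Lindenstrauss [23]. Let $Y\subset X$ be a finite-dimensional subspace containing $V(s_1),\dots,V(s_k)$. Convolve the restriction of $F$ to $Y$ with a smooth probability density supported in the ball of radius $\eta<1/2$. The result $F_\eta$ is smooth, accretive and $1$-Lipschitz near the unit ball of $Y$, and lies within $\eta$ of $F$ there. Define $G_Y:Y\to X$ by

$$G_Y=k^k\int_{[0,1/k]^k}DF_\eta\Bigl(\sum_j\theta_jV(s_j)\Bigr)\,d\theta.$$

Then $\|G_Y\|\le1$ and $\langle G_Yy,J_py\rangle\ge0$ for $y\in Y$. Integrating first in $\theta_j$, and using that $F$ is affine on the hull with $F0=0$, gives

$$\|G_YV(s_j)-F(V(s_j))\|\le2k\eta.$$

Extend $G_Y$ by zero outside $Y$. The mappings $G:X\to X$ with $\|Gy\|\le\|y\|$ form a compact space under pointwise weak convergence. Each instance of linearity, of $\langle Gy,J_py\rangle\ge0$, and of $\|GV(s)-F(V(s))\|\le1/m$ is a closed condition. The construction meets any finite number of these conditions. Hence there is a bounded linear accretive $G$ with $GV(s)=F(V(s))$ for all $s\ge0$.

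It follows that $V(t)=e^{-tG}V(0)$. By Lemma 2.4, $V(t)$ converges in norm, and its limit lies in $\ker G$. Thus $F(V(t))=GV(t)\to0$, a contradiction. This proves (3.12).

Finally, (3.12) shows that $\sup_{0\le s\le h}\|T(t+s)x-T(t)x\|\to0$ for each $h>0$. Applying Lemma 2.3(i) to each $T(h)$, we find that $T(t)x$ converges weakly to a common fixed point, that is, to a zero of $F$. □

**Corollary 3.5** *Let $X$ be a real $L^p$ space, $1<p<\infty$, $p\ne2$. Let $S:X\to X$ be a Lipschitz pseudocontraction, meaning that $S$ is Lipschitz and $I-S$ is accretive, and suppose that $S$ has a fixed point. If $\lambda_n>0$, $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$, then the Mann iteration*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n$$

*converges weakly to a fixed point of $S$.*

*Proof* Let $F=I-S$ have Lipschitz constant $L$, a zero $z$, and semigroup $\mathscr T$. As in (3.13),

$$\|x_{n+1}-T(\lambda_n)x_n\|\le\tfrac12L^2\lambda_n^2\|x_n-z\|.$$

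Hence $(x_n)$ is bounded and these errors are summable. Let $\varepsilon_m$ be their sum over $n\ge m$. Then $\|x_n-T(\lambda_m+\dots+\lambda_{n-1})x_m\|\le\varepsilon_m$ for $n\ge m$. By Theorem 3.4, all weak cluster points of $(x_n)$ lie within $\varepsilon_m$ of one fixed point, the weak limit of $T(t)x_m$. Since $\varepsilon_m\to0$, the cluster point is unique and is fixed by $S$. □

**Remark 3.1** Theorem 3.3 uses one evaluation of the semigroup per step, and the times need only be bounded away from zero. It covers (1.1) when $B_1,B_2$ are $m$-accretive, $A$ restricts a sequence to a set of coordinates, $A^*$ is extension by zero, and $0<\epsilon<1$, since the inner factor is then averaged. For a general $A$, the split step need not be nonexpansive in $\ell^p$, and we make no claim about it.

**Remark 3.2** Estimate (3.12) shows that uniform asymptotic regularity on bounded sets is automatic in the setting of Theorem 3.4. Corollary 3.5 is false in the Euclidean plane: take $I-S$ to be a rotation through a right angle, or see [24]. The bound $K$ and the function $\varphi_p$ are obtained by compactness and are not explicit.

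## 4 Examples

**Example 4.1** (Even exponents) Let $p=2m$. The sum $\sum_{j=0}^m\cos^{2m}(\theta-\pi j/(m+1))$ is independent of $\theta$, because all its nonconstant Fourier terms cancel. Hence

$$(a,b)\mapsto\Bigl(a\cos\frac{\pi j}{m+1}+b\sin\frac{\pi j}{m+1}\Bigr)_{j=0}^m$$

is a multiple of an isometric embedding of the Euclidean plane in $\ell^p$. The rotations of its image form a nonexpansive semigroup with a fixed point and nonconstant periodic orbits. Thus, for $p>1$, Theorem 3.1(b) holds on all closed convex sets exactly when $p$ is not even. For $p=2$, rotating two coordinates gives a counterexample on the whole space.

**Example 4.2** (Atoms and real scalars) Translations on real $L^p(\mathbb R/\mathbb Z)$ form a periodic semigroup of isometries. So the regularity assumption in Theorem 3.4 cannot simply be omitted. Multiplication by $e^{it}$ shows that Theorem 3.1 fails on complex $\ell^p$.

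**Example 4.3** (No norm convergence) Define

$$(T(t)x)_k=\sum_{j=1}^k\binom kje^{-jt}(1-e^{-t})^{k-j}x_j.$$

The binomial theorem gives the semigroup law. The matrix is nonnegative, its row sums are at most one, and

$$\sum_{k\ge j}\frac1k\binom kje^{-jt}(1-e^{-t})^{k-j}=\frac1j.$$

Therefore $T(t)$ is a contraction on $c_0$ and, by Jensen's inequality, for the norm $(\sum|x_k|^p/k)^{1/p}$. The latter space is isometric to $\ell^p$ by a diagonal scaling. Strong continuity follows by checking it on the unit vectors.

The orbit of the first unit vector is $(T(t)e_1)_k=ke^{-t}(1-e^{-t})^{k-1}$. With $g(r)=re^{-r}$, Riemann sums give

$$\liminf_{t\to\infty}\|T(t+h)e_1-T(t)e_1\|^p\ge\int_0^\infty|g(re^{-h})-g(r)|^p\,\frac{dr}r>0,\qquad h>0.$$

So the orbits in Theorem 3.1 need not be asymptotically regular or norm convergent, even for linear semigroups.

**Example 4.4** (The space $c_0$) Take the semigroup of Example 4.3 on $c_0$, and let $\psi(x)=\sup_j|x_{j!}|$. On $\mathbb R\oplus_\infty c_0$, which is isometric to $c_0$, put

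$$\hat T(t)(y,x)=\Bigl(e^{-t}y+\int_0^te^{s-t}\psi(T(s)x)\,ds,\ T(t)x\Bigr).$$

Since $\psi$ is $1$-Lipschitz, this is a nonexpansive semigroup, and it fixes $0$. Let $y(t)$ be the first coordinate of the orbit of $(0,e_1)$.

On the intervals $[\log j!-1,\log j!]$, the function $\psi(T(s)e_1)$ is bounded below by a positive constant for large $j$. Hence $\limsup y(t)>0$.

On the other hand, $(T(s)e_1)_k\le2g(ke^{-s})$ for $s\ge\log2$. With $t_j=\log j!+\frac12\log(j+1)$, it follows that $\psi(T(t_j+s)e_1)\to0$ for each fixed $s\in\mathbb R$. By dominated convergence, $y(t_j)\to0$. Thus this orbit does not converge coordinatewise.
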